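# Thrive by How Much? The Value and Limits of Self-Generated Data in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a generative model gain by training on its own unfiltered samples? Kazdan et al. (2024) observed that a Gaussian kernel density estimator (KDE) can reach a lower test loss on accumulated synthetic data than on real data alone. We determine the largest possible size of this effect, measured against the best bandwidth on the $n$ real points.

Let the real density on $\mathbb R^d$ be smooth with tails of order $|x|^{-\nu-d}$, $\nu>2$. Put $a=\frac{2(\nu-2)}{3\nu}$ and $b=(1+\frac d\nu+\frac d4)^{-1}$, and allow polynomially many generations.

(a) Self-generated data improve the exponent of the Kullback–Leibler risk exactly when $\frac1\nu+\frac1d>\frac12$.

(b) In that case, the best risk within $T=n^\tau$ generations, $\tau\ne b$, has order $n^{-b}+\min\{n^{-a},1/T\}$. The lower bound holds for every adaptive bandwidth selector, even one that knows the real density. A deterministic schedule attains it, even when every model is trained on only $n$ points.

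(c) Nonincreasing bandwidths never improve the exponent. For compactly supported data with added Gaussian noise in dimension $d\ge2$, no selector does.

## 1 Introduction

Models trained on their predecessors' outputs can degrade from one generation to the next (Shumailov et al., 2024). Keeping all earlier data can contain the damage (Gerstgrasser et al., 2024; Dey & Donoho, 2024; Barzilai & Shamir, 2025). These guarantees say that later models are not much worse than a model trained on real data.

Kazdan et al. (2024) found that later models can be better. In some of their KDE experiments, the loss on held-out real data fell as synthetic data accumulated. They suggested that synthetic points cover the space between real ones, and they asked when synthetic data can lower test loss. They also introduced a fixed-compute workflow, *accumulate-subsample*, and compared the roles of the cardinality and the proportion of real data.

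Their experiments hold the bandwidth fixed. As their appendix notes, iteration widens the effective bandwidth, which helps if the initial one was too small. This leaves open whether self-generated data can beat a *well-tuned* KDE, by how much, and after how many generations. We answer these three questions for power-tailed data. Related work is discussed in Appendix A.

Our contributions are:

1. **A lower bound for all bandwidth selectors.** For smooth power-tailed densities, the risk after $T$ generations is at least of order $n^{-b}+\min\{n^{-a},1/T\}$. This holds for all $T$ under accumulation, and for $T\le\exp(n^{1/5})$ under subsampling.
2. **A matching construction under fixed compute.** When $\frac1\nu+\frac1d>\frac12$, a KDE trained on $n$ points, almost all synthetic, can match the rate of a tuned KDE trained on $n^{b/a}$ real points. The exponent $b/a$ tends to infinity as $\nu\downarrow2$.
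3. **Three settings with no polynomial gain in polynomially many generations.** These are the replace workflow with bandwidths chosen from the real data, nonincreasing or bounded bandwidths on power-tailed data, and compactly supported data with Gaussian noise in dimension $d\ge2$.

## 2 The Value of Synthetic Data in Kernel Density Estimation

### 2.1 Workflows and Bandwidth Selectors

Let $\varphi_h$ be the density of $\mathcal N(0,h^2I_d)$. The first data pool $\mathcal D_1$ consists of $n$ real points $X_1,\dots,X_n$, drawn i.i.d. from $p$. At generation $t$ we choose a training set $S_t$ and a bandwidth $h_t>0$, and fit

$$\hat p_t(x)=\frac1{|S_t|}\sum_{y\in S_t}\varphi_{h_t}(x-y).$$

We then add a batch of $n$ independent samples from $\hat p_t$ to the pool, forming $\mathcal D_{t+1}$. The three workflows of Kazdan et al. differ in the choice of $S_t$:

- *Replace:* $S_t$ is the latest batch, with $S_1=\mathcal D_1$.
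- *Accumulate:* $S_t=\mathcal D_t$, which has $nt$ points.
- *Accumulate-subsample:* $S_t$ is a uniformly random $n$-point subset of $\mathcal D_t$.

A **selector** may choose $h_t$ using $p$, $n$, the planned number of generations, and the whole history up to and including $S_t$. In particular, it may know which points are real.

The excess test negative log-likelihood is $L_t=\mathrm{KL}(p\,\|\,\hat p_t)$. For a given workflow, the best risk within $T$ generations is

$$\mathcal R(n,T)=\min_{t\le T}\ \inf_{\text{selectors}}\ \mathbb E L_t .$$

Our benchmark is $\mathcal R(n,1)$, the risk on real data alone when an oracle picks the best bandwidth for each sample.

Write $\langle x\rangle=1+|x|$. Our main assumption is the following.

**(P)** The density $p$ is $C^2$, and for some $\nu>2$,
$$c\langle x\rangle^{-\nu-d}\le p(x)\le C\langle x\rangle^{-\nu-d},\qquad \|\nabla^2p(x)\|\le Cp(x).$$

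The multivariate Student distribution with $\nu$ degrees of freedom is an example. For $\nu\le2$, every finite Gaussian mixture has infinite loss. Define

$$a=\frac{2(\nu-2)}{3\nu},\qquad \frac1b=1+\frac d\nu+\frac d4 .$$

Then $b<4/5$. Since $\frac1a-\frac1b=(\nu+4)\big(\frac1{2(\nu-2)}-\frac d{4\nu}\big)$, the difference $b-a$ has the sign of $\frac1\nu+\frac1d-\frac12$.

Throughout, $n$ is sufficiently large. Constants $c,C>0$ may depend on $p$ and on parameters declared fixed, but not on $n$, $T$ or the selector.

### 2.2 A Limit for Every Selector

Call $T$ **admissible** if the workflow is accumulate, or if it is accumulate-subsample and $T\le\exp(n^{1/5})$.

**Theorem 1.** *Assume (P). For every admissible $T$ and every selector,*
$$\mathbb E L_T\ \ge\ c\left(n^{-b}+\min\{n^{-a},\,1/T\}\right).$$

The proof is in Appendix B. A small loss forces the total smoothing over all generations to be small. Isolated real points then remain spikes in the final model, which costs $n^{-b}$.

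Test points beyond the range of the real data cost $n^{-a}$, unless some generation throws its batch very far. That batch stays in the pool with weight $1/T$, and so costs order $1/T$ itself.

## 3 Thriving Under a Fixed Compute Budget?

Theorem 1 allows the selector to know $p$ and allows the training set to grow. Neither advantage is needed to attain the bound.

**Theorem 2.** *Assume (P).*

1. *On real data alone, the bandwidth $n^{-\min(a,b)/4}$ gives $\mathbb EL_1\le Cn^{-\min(a,b)}$, with an extra factor $\log n$ if $a=b$.*
2. *Fix $0<\tau<b$. Under either accumulate or accumulate-subsample, a deterministic schedule with $T\le n^\tau$ generations gives $\mathbb EL_T\le Cn^{-\tau}$. Another, with $T\le n^b(\log n)^C$, gives $\mathbb EL_T\le Cn^{-b}$. These schedules depend only on $n,d,\nu$ and $\tau$.*

The proof is in Appendix C. The schedule first enlarges the pool with near-copies of the real data. A few generations then use very large bandwidths, spaced doubly exponentially. The near-copies dilute these wide batches, which therefore cover the tails while taking little mass from the center. The final fit uses a small bandwidth.

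## 4 Cardinality and Proportion of Real Data in the Best Achievable Loss

At generation $T$, the real data have cardinality $n$ and make up a proportion $1/T$ of the pool. Theorems 1 and 2 show which of the two determines the optimal risk.

**Corollary 3.** *Assume (P), and use accumulate or accumulate-subsample. If $\frac1\nu+\frac1d>\frac12$, then for fixed $\tau$,*
$$\mathcal R(n,n^\tau)\asymp\begin{cases}n^{-a},&0\le\tau\le a,\\ n^{-\tau},&a\le\tau<b,\\ n^{-b},&\tau>b.\end{cases}$$
*By monotonicity, $\mathcal R(n,n^b)=n^{-b+o(1)}$.*

*If $\frac1\nu+\frac1d<\frac12$, then $\mathcal R(n,1)/\mathcal R(n,T)=O(1)$ uniformly over admissible $T$. If $\frac1\nu+\frac1d=\frac12$, this ratio is $O(\log n)$.*

In the first and last regimes, cardinality sets the rate. In the middle regime, the optimal risk has the same order as the proportion of real data, so it falls as the real data are diluted.

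For example, the univariate Student distribution with three degrees of freedom has $a=2/9$ and $b=12/19$. An oracle-tuned Gaussian KDE needs order $n^{54/19}$ real points to match what accumulate-subsample achieves from $n$.

## 5 Three Settings Without a Polynomial Gain

**Theorem 4.**

1. *Under replace, suppose the bandwidths depend on the history only through the real data. Then $\mathbb EL_T\ge\mathcal R(n,1)$ for every $p$, $n$ and $T$.*
2. *Assume (P), use either accumulating workflow, and let $\log T\le n^{\min(1/5,1/\nu)}$. Suppose a selector always returns a nonincreasing sequence of bandwidths, or one bounded by a fixed constant. Then $\mathbb EL_T\ge cn^{-\min(a,b)}$.*
3. *Let $d\ge2$ and $p=Q*\varphi_\sigma$, where $Q$ is a compactly supported probability measure. Fix $A>0$. Under either accumulating workflow,*
$$c\,n^{-\frac4{d+4}}(\log n)^{-7}\le\mathcal R(n,n^A)\le\mathcal R(n,1)\le n^{-\frac4{d+4}}(\log n)^C .$$

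The proof is in Appendix D. Part 2 covers both schedules considered by Kazdan et al.: a constant bandwidth, and $h_t\propto(tn)^{-1/5}$. Part 3 covers the populations behind their four datasets, each of which is a bounded set with added Gaussian noise in dimension two or three.

## 6 Discussion

On populations like those in the experiments of Kazdan et al., polynomially many generations can improve on a tuned KDE by at most logarithmic factors. On power-tailed data with $\frac1\nu+\frac1d>\frac12$, they improve the rate of convergence, and the full gain survives subsampling. The useful synthetic points lie in the tails, including beyond the range of the real data.

This gain is relative to the learner. Synthetic samples contain no new information about $p$. They let a single-bandwidth Gaussian KDE imitate an estimator with heavier tails, and our bounds give the number of generations this requires.

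We do not determine leading constants, logarithmic factors at $\tau=b$ or $a=b$, or the rate for Gaussian tails when $d=1$. Our construction uses $\nu$ and is designed for a chosen final generation. It makes no claim about the intermediate models.

## Impact Statement

This is a theoretical study of one estimator. Its positive results require deliberately chosen bandwidths and do not show that uncontrolled synthetic data are beneficial.

## Appendix A: Related Work

Dey & Donoho (2024) and Barzilai & Shamir (2025) bound the degradation of parametric models under accumulation. Wang et al. (2026), Bakshi & Chakraborty (2026), and Turgeman & Tirer (2026) study loops that keep receiving fresh real data. The rates of Wang et al. include KDEs and are at best those of the base learner. We use no fresh data and improve on that learner's rate.

Self-generated labels and surrogate data can act as regularizers (Mobahi et al., 2020; Jain et al., 2024). The closest quantitative result we know is that of Pareek et al. (2024): repeated self-distillation can beat tuned ridge regression by a factor of the order of the dimension. Kua & Song (2026) bound the risk of generative augmentation without external data. We are not aware of earlier matching bounds for the gain as a function of the number of generations in the KDE workflows.

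Hilbert (2026) and Christensen et al. (2026) prove weak convergence of iterated KDE sampling for a fixed initial dataset. The representation of such processes by random trees is standard (Janson, 2018).

Several statistical ingredients are classical:

- Hall (1987) showed that the Kullback–Leibler loss of a KDE depends strongly on the tails of the kernel and of the density. Theorem 2(1) is a calculation of this kind, included as the benchmark.
- Mixing in a diffuse component to control this loss appears in Barron et al. (1992).
- The bias barrier for nonnegative kernels is treated by Devroye & Györfi (1985).
- The threshold $\nu=2d/(d-2)$ also appears in quadratic Wasserstein rates for empirical measures (Fournier & Guillin, 2015).

Our contributions are the lower bounds for the whole adaptive loop and the finite-sample construction that attains them.

## Appendix B: Lower Bounds: Mathematical Results and Proofs

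### B.1 Setup

For a measure or density $q$, write $q(f)$ for the integral of $f$ against it. We have $\mathrm{KL}(p\|q)=\int\psi(p,q)$, where

$$\psi(u,v)=u\log(u/v)-u+v\ge0 .$$

Pinsker's inequality and the Hellinger bound $\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$ give, for $|f|\le1$ and $0\le g\le1$,

$$\mathrm{KL}(p\|q)\ge\tfrac12|p(f)-q(f)|^2,\qquad \mathrm{KL}(p\|q)\ge\big(\sqrt{p(g)}-\sqrt{q(g)}\big)^2. \tag{1}$$

Under (P), $p(x+y)\le C\langle y\rangle^{\nu+d}p(x)$. Together with Taylor's theorem, this gives for $h\le2$

$$p*\varphi_h\le Cp,\qquad |p*\varphi_h-p|\le Ch^2p,\qquad p*(\varphi_h^2)\le Ch^{-d}p. \tag{2}$$

We use Hoeffding's and Chernoff's bounds also for sampling without replacement, where they remain valid (Hoeffding, 1963).

A sample from $\hat p_t$ is a uniformly chosen *parent* in $S_t$ plus an increment $h_tZ$, with $Z$ standard Gaussian. Following parents leads to a real point, the *root*. We mark each point by the index of its root.

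Let $\mu_t$ and $s_t$ be the empirical measures of $\mathcal D_t$ and $S_t$. We regard these and $\hat p_t$ as measures on marked points. Test functions may depend on the real data $X=(X_i)$. Define

$$e_t(f)=s_t(f)-\mu_t(f),\qquad \eta_t(f)=(\text{mean of }f\text{ over the batch drawn from }\hat p_t)-\hat p_t(f),$$

and $M_t(f)=\sum_{k<t}(e_k(f)+\eta_k(f))/(k+1)$. Under accumulate, $e_t=0$. In both accumulating workflows,

$$\mu_{t+1}(f)=\mu_t(f)+\frac{(\hat p_t-s_t)(f)+e_t(f)+\eta_t(f)}{t+1}. \tag{3}$$

Summing gives

$$\hat p_T(f)=\mu_1(f)+M_T(f)+e_T(f)+\sum_{t<T}\frac{(\hat p_t-s_t)(f)}{t+1}+(\hat p_T-s_T)(f). \tag{4}$$

**Lemma 5.** *Let $I$ be a set of $N$ roots determined by $X$, and let $|f|\le\mathbf 1_I$. For every selector,*
$$\mathbb E[|e_t(f)|^2\mid X]\le N/n^2,\qquad \mathbb E[\sup_t|M_t(f)|^2\mid X]\le6N/n^2 .$$

*Proof.* The sequence $e_1,\eta_1,e_2,\eta_2,\dots$ consists of martingale differences. Their conditional variances are at most $\mu_t(\mathbf 1_I)/n$ and $\hat p_t(\mathbf 1_I)/n$, respectively.

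Smoothing preserves roots, so $\hat p_t(\mathbf 1_I)=s_t(\mathbf 1_I)$. By (3), both $\mu_t(\mathbf 1_I)$ and $s_t(\mathbf 1_I)$ have mean $N/n$ given $X$. Now apply Doob's inequality, using $8\sum_{k\ge2}k^{-2}<6$. ∎

### B.2 Small Loss Forces Little Smoothing

Define the total smoothing

$$V_T=\min(h_T^2,1)+\sum_{t<T}\frac{\min(h_t^2,1)}{t+1}.$$

**Lemma 6.** *For every density $p$ there are $\rho_0,C_0>0$ with the following property. For every selector and admissible $T$, there is an event $\Omega$ of probability at least $0.9$ on which, for all $\rho\in[1/n,\rho_0]$,*
$$L_T\le\rho\quad\Longrightarrow\quad V_T\le C_0\sqrt\rho .$$

*Proof.* Fix $\xi\ne0$ such that $f(x)=\cos(\xi\cdot x)$ has $p(f)\ge1/2$. Put $\delta=K/\sqrt n$. Let $\Omega$ be the event that

$$|\mu_1(f)-p(f)|\le\delta,\quad \sup_t|M_t(f)|\le\delta,\quad |e_T(f)|\le\delta,\quad \max_{t\le T}|e_t(f)|\le\tfrac18 .$$

For large $K$, Chebyshev's inequality and Lemma 5 give the first three conditions with probability at least $0.95$. The last is automatic under accumulate. Under subsampling it fails with probability at most $2Te^{-n/128}=o(1)$.

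Put $\theta_t=e^{-|\xi|^2h_t^2/2}$, so that $\hat p_t(f)=\theta_ts_t(f)$. Let $w_t=(1-\theta_t)/(t+1)$ and $z_t=\mu_t(f)-M_t(f)$. On $\Omega$, equation (3) gives

$$z_{t+1}=z_t-w_ts_t(f),\qquad s_t(f)\ge z_t-\tfrac16 .$$

Suppose $L_T\le\rho$. Then (1) gives $\hat p_T(f)\ge p(f)-\sqrt{2\rho}$.

If $z_t<1/4$, then $z_{t+1}\le(1-w_t)z_t+w_t/6<1/4$. So if this happens for any $t\le T$, then $\hat p_T(f)\le1/4+2\delta$, which is impossible for small $\rho_0$. Hence $s_t(f)\ge1/12$ for all $t\le T$, and (4) yields

$$p(f)-\sqrt{2\rho}\le\hat p_T(f)\le p(f)+3\delta-\frac1{12}\Big(1-\theta_T+\sum_{t<T}w_t\Big).$$

The claim follows from $1-\theta_t\ge c\min(h_t^2,1)$ and $\delta\le K\sqrt\rho$. ∎

### B.3 Isolated Real Points Remain Spikes

**Lemma 7.** *Under (P), for every selector and admissible $T$, we have $\mathbb EL_T\ge cn^{-b}$.*

*Proof.* Put $\rho=c_1n^{-b}$ and $\ell=c_2n^{-b/4}$. We will choose $c_2$ first and $c_1$ afterwards. Let $I=\{i:|X_i|\ge n^{b/\nu}\}$ and $N=|I|$. With probability $1-o(1)$, we have $N\ge c_3n^{1-b}$, where $c_3$ depends only on $p$. Define

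$$g(x,i)=\mathbf 1_I(i)\,e^{-|x-X_i|^2/\ell^2},\qquad \bar g(x)=\max_ig(x,i).$$

By (2) and the definition of $b$, a small enough $c_2$ gives

$$p(\bar g)\le C\ell^d\sum_{i\in I}p(X_i)\le Cc_2^d\,N\,n^{-b(d/4+1+d/\nu)}\le\frac N{8n}. \tag{5}$$

Jensen's inequality gives $\varphi_h*g(\cdot,i)\ge e^{-dh^2/\ell^2}g(\cdot,i)$. With $u_t=\min(1,dh_t^2/\ell^2)$, it follows that

$$(\hat p_t-s_t)(g)\ge-u_ts_t(\mathbf 1_I)=-u_t\big(N/n+M_t(\mathbf 1_I)+e_t(\mathbf 1_I)\big).$$

On $\Omega\cap\{L_T\le\rho\}$, Lemma 6 gives, for small $c_1$,

$$u_T+\sum_{t<T}\frac{u_t}{t+1}\le\frac{dV_T}{\ell^2}\le\frac{dC_0\sqrt{c_1}}{c_2^2}\le\frac14 .$$

By (4) and Cauchy–Schwarz, on this event $\hat p_T(g)\ge\frac{3N}{4n}-\Delta$, where

$$\Delta=|M_T(g)|+|e_T(g)|+\sup_t|M_t(\mathbf 1_I)|+|e_T(\mathbf 1_I)|+\Big(\sum_{t<T}\frac{e_t(\mathbf 1_I)^2}{t+1}\Big)^{1/2}.$$

Lemma 5 and admissibility give $\mathbb E[\Delta^2\mid X]\le Cn^{1/5}N/n^2$. Since $1-b>1/5$, we have $\Delta\le N/(4n)$ with probability $1-o(1)$.

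When all these events hold, $\hat p_T(\bar g)\ge N/(2n)$. Then (1) and (5) give $L_T\ge N/(8n)\ge c_3n^{-b}/8$. This contradicts $L_T\le\rho$ if $c_1<c_3/8$. Therefore $\mathbb P(L_T\le\rho)\le0.1+o(1)$. ∎

### B.4 The Cost of Reaching the Tails

**Lemma 8.** *Assume (P), fix $K>0$, and let $T$ be admissible. Let $H$ be deterministic with $H\log(nT)\le Kn^{1/\nu}$. For a small enough $c_1>0$, every selector satisfies*
$$\mathbb P\big(L_T\le c_1n^{-a}\text{ and }h_t\le H\text{ for all }t<T\big)\le0.2+o(1).$$

*Proof.* For a pool point $y$, let $B(y)$ be the sum of the norms $|Z|$ along its ancestry. Put $m=\mathbb Ee^{|Z|}$. Then

$$\mathbb E\mu_{t+1}(e^B)=\Big(1+\frac{m-1}{t+1}\Big)\mathbb E\mu_t(e^B).$$

Thus $\mathbb E\sum_{y\in\mathcal D_T}e^{B(y)}\le nT^m$. By Markov's inequality, $\max_yB(y)\le\log(n^2T^m)$ with probability at least $1-1/n$.

Also, $\max_i|X_i|\le Cn^{1/\nu}$ with probability at least $0.9$. If both bounds hold and $h_t\le H$ for all $t<T$, then the pool lies in the centered ball of radius $r=C'n^{1/\nu}$.

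Suppose further that $\Omega$ holds and $L_T\le\rho=c_1n^{-a}$. Lemma 6 gives $h_T^2\le C_0\sqrt\rho<1$. For $2r\le|x|\le3r$, we have $\hat p_T(x)\le h_T^{-d}e^{-r^2/(2h_T^2)}$ and $\log p(x)\ge-C\log n$. Hence $\psi(p,\hat p_T)\ge p\,r^2/(4h_T^2)$ on this shell. Integrating gives

$$\rho\ge L_T\ge c\,r^{2-\nu}/h_T^2\ge c'n^{-3a/2}/\sqrt\rho .$$

This is impossible for small $c_1$. ∎

*Proof of Theorem 1.* By Lemma 7, it suffices to prove $\mathbb EL_T\ge c\min\{n^{-a},1/T\}$ for $T\le n^b$. Fix $b/\nu<\beta'<\beta<1/\nu$. Put $H=n^\beta$ and $U=\{x:|x|>n^{\beta'}\}$. Lemma 8 applies to this $H$.

On the event that $h_t>H$ for some $t<T$, consider the first such $t$. Given the history, each point of its batch falls outside $U$ with probability at most $Cn^{d(\beta'-\beta)}=o(1)$. So, except with probability $o(1)$, at least half of the batch lies in $U$.

The batch remains in the pool, so $\mu_T(U)\ge1/(2T)$. Chebyshev's inequality then gives $s_T(U)\ge1/(4T)$, except with probability at most $8T/n=o(1)$.

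A Gaussian centered in $U$ gives $U$ mass at least $1/2$. Thus $\hat p_T(U)\ge1/(8T)$, whereas $p(U)\le Cn^{-\beta'\nu}=o(1/T)$. By (1), $L_T\ge1/(9T)$.

Combining this with Lemma 8 gives $\mathbb P(L_T\le c\min\{n^{-a},1/T\})\le0.2+o(1)$. ∎

## Appendix C: Upper Bounds: Mathematical Results and Proofs

We use three elementary inequalities, for $u,v>0$ and $w\ge0$:

$$\psi(u,v)\le\frac{(u-v)^2}v,\qquad \psi(u,v)\le v+u\log_+\frac uv,\qquad \psi(u,v+w)\le\psi(u,v)+w. \tag{6}$$

### C.1 Real Data Alone

Let $q=\mu_1*\varphi_h$ and $\lambda(x)=nh^dp(x)$. Let $D(x)$ be the distance from $x$ to the nearest real point. Keeping only that point's kernel gives

$$\log_+(p/q)\le C+\log_+\lambda+D^2/(2h^2). \tag{7}$$

**Lemma 9.** *Suppose that at a point $x$, for some $K\ge1$,*
$$|\mathbb Eq-p|\le Kh^2p\le p/4,\qquad p*(\varphi_h^2)\le Kh^{-d}p,\qquad \mathbb ED^4\le K(np)^{-4/d}.$$
*Then, with $K'$ bounded by a polynomial in $K$,*
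$$\mathbb E\psi(p,q)\le\begin{cases}K'p\,(h^4+1/\lambda),&\lambda\ge1,\\ Cp\,(1+\mathbb ED^2/h^2),&\lambda<1.\end{cases}$$

*Proof.* The second case follows from (6) and (7). In the first case, the event $q\ge p/2$ contributes at most $2\mathbb E(q-p)^2/p\le2p(K^2h^4+K/\lambda)$.

For independent $Y_i\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ gives the standard bound

$$\mathbb P\Big(\sum Y_i\le\sum\mathbb EY_i-u\Big)\le\exp\Big(-\frac{u^2}{2\sum\mathbb EY_i^2}\Big).$$

Hence $\mathbb P(q<p/2)\le e^{-\lambda/(32K)}$. By (6), (7) and Cauchy–Schwarz, this event contributes at most $p\,e^{-\lambda/(64K)}(C+\log\lambda+\sqrt K)\le K'p/\lambda$. ∎

*Proof of Theorem 2(1).* For $u\le2\langle x\rangle$, we have $p\ge cp(x)$ on the ball of radius $u$ around $x$. So $\mathbb P(D>u)\le e^{-cnp(x)u^d}$. For $u>2\langle x\rangle$,

$$\mathbb P(D>u)\le\mathbb P(|X_1|>u/2)^n\le Ce^{-cn}u^{-6}. \tag{8}$$

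Thus $\mathbb ED^4\le C\min\{(np)^{-4/d},\langle x\rangle^4\}$. With (2), Lemma 9 applies with constant $K$ for small $h$.

Put $\gamma=\min(a,b)$, $h=n^{-\gamma/4}$ and $r=(nh^d)^{1/(\nu+d)}$. Then $r^{-\nu}\le n^{-b}$ and $\lambda(x)\asymp(r/\langle x\rangle)^{\nu+d}$. Integrate Lemma 9, splitting the region $\{\lambda<1\}$ at radius $n^{1/\nu}$. This gives

$$\mathbb EL_1\le C\Big(h^4+r^{-\nu}+h^{-2}n^{-2/d}\int_{cr}^{n^{1/\nu}}u^{\omega-1}\,du+h^{-2}n^{-3a/2}\Big),$$

where $\omega=2\nu(\frac1\nu+\frac1d-\frac12)$.

The first, second and fourth terms are at most $n^{-\gamma}$. The third is $O(r^{-\nu})$ if $\omega<0$, and $O(h^{-2}n^{-3a/2})$ if $\omega>0$. If $\omega=0$, which is the case $a=b$, it is $O(h^{-2}n^{-3a/2}\log n)$. ∎

### C.2 Covering with a Wide Batch

**Lemma 10.** *Let $Y_i\sim\mathcal N(y_i,H^2I_d)$, $1\le i\le m$, be independent, with $|y_i|\le H$. Let $h\le H$ and $q=m^{-1}\sum_i\varphi_h(\cdot-Y_i)$. For $|x|\le H$,*
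$$\mathbb E\log_+\frac1{H^dq(x)}\le C\Big(1+\frac{H^2}{m^{2/d}h^2}\Big).$$

*Proof.* By scaling, take $H=1$. Form $k=\lceil mh^d\rceil$ disjoint groups of $l=\lfloor m/k\rfloor$ points. Let $D_j$ be the distance from $x$ to the nearest point of group $j$.

Each $Y_i$ has density at least $c$ on the unit ball around $x$. So $\mathbb P(D_j>u)\le e^{-clu^d}$ for $u\le1$. For $u>1$, it is at most $e^{-c(l-1)}\mathbb P(|Z|>u-2)$. Hence

$$\mathbb ED_j^2\le Cl^{-2/d}\le C(h^2+m^{-2/d}).$$

Keep the nearest point of each group and apply Jensen's inequality. Since $k/m\ge h^d$,

$$q(x)\ge(2\pi)^{-d/2}\exp\Big(-\frac1k\sum_j\frac{D_j^2}{2h^2}\Big).$$

Take logarithms and expectations. ∎

### C.3 The Schedule

*Proof of Theorem 2(2).* Fix $\delta>0$ and $\kappa\in(1,\nu/2)$. For a target risk $\varepsilon\in[n^{-b},n^{-\delta}]$, put

$$h=\varepsilon^{1/4},\qquad r=\varepsilon^{-1/\nu},\qquad \Lambda=(n\varepsilon^{1/b})^{1/d}\ge1,\qquad H_j=r\,(2\Lambda)^{\kappa^j}.$$

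The definition of $b$ gives

$$H_0^d=2^d\varepsilon nh^d. \tag{9}$$

Let $J$ be the least $j\ge0$ with $H_j\ge n^{2/(\nu-2)}$, and let $T=\lceil2^J/\varepsilon\rceil$. The schedule is as follows.

- The last $2^{J+1}-1$ generations before $T$ are *wide*. For $0\le j\le J$, exactly $2^{J-j}$ of them use bandwidth $H_j$.
- All earlier generations use bandwidth $h/\sqrt T$.
- The final fit uses $h_T=h$.

We always have $2^J\le(\log n)^C$, $T\le n$ and $H_J\le n^C$. If $\varepsilon\ge n^{-\tau}$ with $\tau<b$, then $\Lambda$ is at least a fixed positive power of $n$, so $J$ is at most a constant $J_*$.

We will show that $\mathbb EL_T\le C\varepsilon$. The two claims then follow by taking $\varepsilon=2^{J_*+1}n^{-\tau}$ and $\varepsilon=n^{-b}$.

**Step 1: Composition of the training set.** Call a point *wide* if a wide generation produced it, and *narrow* otherwise. All ancestors of a narrow point are narrow. Call a point *$j$-good* if it was produced with bandwidth $H_j$ from a narrow parent of norm at most $r$.

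The *genealogy* consists of the index sets of $S_1,\dots,S_T$ and all parent indices. It is independent of the real data and of the Gaussian increments. Let $\mathcal H$ be the $\sigma$-field generated by the genealogy and the positions of the narrow points. Let $\mathcal E\in\mathcal H$ be the event that

- (i) at most $4\varepsilon|S_T|$ points of $S_T$ are wide;
- (ii) for each $j\le J$, at least $\varepsilon2^{-j}|S_T|/8$ points of $S_T$ are $j$-good.

We claim that $\mathbb P(\mathcal E^c)$ decays faster than every power of $n$. Each of the following statements fails with at most such a probability.

1. The set $I$ of real points of norm at most $r/2$ has size at least $0.9n$.
2. By Hoeffding's inequality, all $|e_t(\mathbf 1_I)|$ and $|\eta_t(\mathbf 1_I)|$ are at most $n^{-1/3}$. So (3) gives $\mu_t(\mathbf 1_I)\ge0.8$ for all $t\le T$.
3. Every narrow point lies within distance $1$ of its root. Indeed, given the genealogy, its displacement is Gaussian with coordinate variance at most $h^2$.
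4. Wide points form at most a fraction $2\varepsilon$ of every pool. So narrow points of norm at most $r$ form at least $0.7$ of every pool and $0.6$ of every training set. They are the parents of at least half of each wide batch.

It follows that $j$-good points form at least a fraction $\varepsilon2^{-j}/4$ of $\mathcal D_T$. Since $n\varepsilon2^{-J}\ge n^{1/5}$, Chernoff's bound gives (i) and (ii), proving the claim.

Keeping one kernel shows that $L_T\le C\log n+Ch^{-2}(1+\max_{y\in\mathcal D_T}|y|^2)$. The $L^\kappa$ norm of the right side is polynomial in $n$, because $2\kappa<\nu$. By Hölder's inequality, $\mathbb E[L_T\mathbf 1_{\mathcal E^c}]=O(1/n)$.

Write $\hat p_T=q_0+q_1$ for the contributions of the narrow and wide points. Then $q_0$ is $\mathcal H$-measurable, and $\int q_1\le4\varepsilon$ on $\mathcal E$.

**Step 2: The narrow part.** Let $W_i$ be the fraction of $S_T$ that is narrow and has root $i$. Then $q_0(x)=\sum_iW_iF_i(x)$, where the $F_i(x)$ are independent given the genealogy.

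Each $F_i(x)$ is an average of terms $\varphi_h(x-X_i-\zeta)$. Here $\zeta$ is an isotropic centered Gaussian, independent of $X_i$, with coordinate variance at most $h^2$. By (2), given the genealogy, $q_0$ has mean $(1+O(h^2))\,p\sum_iW_i$ and variance at most $Ch^{-d}p\sum_iW_i^2$.

Lemma 5 with $N=1$ gives $\mathbb E\sum_iW_i^2\le\sum_i\mathbb Es_T(\mathbf 1_{\{i\}})^2\le C/n$. Condition (i) depends only on the genealogy, and it implies $\sum_iW_i\ge1-4\varepsilon$. Using Chebyshev's inequality for the last bound, we obtain at every $x$

$$\mathbb Eq_0\le Cp,\qquad \mathbb E\Big[\frac{(q_0-p)^2}p\mathbf 1_{\mathcal E}\Big]\le C\Big(\varepsilon p+\frac1{nh^d}\Big),\qquad \mathbb P(q_0<p/2,\ \mathcal E)\le\frac C{nh^dp}. \tag{10}$$

**Step 3: The wide part.** Given $\mathcal H$, the $j$-good points of $S_T$ satisfy the hypotheses of Lemma 10 with $H=H_j$. By (ii), (9) and $|S_T|\ge n$, on $\mathcal E$ and for $|x|\le H_j$,

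$$\mathbb E\Big[\log_+\frac{p(x)}{q_1(x)}\,\Big|\,\mathcal H\Big]\le\log_+\frac{2^jH_j^dp(x)}\varepsilon+C4^j\Big(\frac{H_j}{H_0}\Big)^2. \tag{11}$$

**Step 4: The region $|x|\le H_0$.** By (6),

$$\psi(p,\hat p_T)\le q_1+\frac{2(q_0-p)^2}p+\mathbf 1_{\{q_0<p/2\}}\,p\Big(1+\log_+\frac p{q_1}\Big).$$

Since $1/\varepsilon\le H_0^\nu$, we have $H_0^dp(x)/\varepsilon\le C(H_0/|x|)^{\nu+d}$. Condition on $\mathcal H$, apply (11) with $j=0$, and then use (10) and (9). The expected contribution of this region on $\mathcal E$ is at most

$$C\varepsilon+\frac C{nh^d}\int_{|x|\le H_0}\Big(1+\log\frac{H_0}{|x|}\Big)dx\le C\varepsilon+\frac{CH_0^d}{nh^d}\le C\varepsilon .$$

**Step 5: The region $|x|>H_0$.** Here we use $\psi(p,\hat p_T)\le q_0+q_1+p\log_+(p/q_1)$. On $\mathcal E$, the first two terms contribute at most $C\varepsilon$ in expectation.

On the shell $H_{j-1}<|x|\le H_j$, we have $p\le C\varepsilon r^{-d}$. So the right side of (11) is at most $C4^j(H_j/r)^2$. The shell has $p$-mass at most $C\varepsilon(H_{j-1}/r)^{-\nu}$, and $H_j/r=(H_{j-1}/r)^\kappa$. All shells together therefore contribute at most

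$$C\varepsilon\sum_{j\ge1}4^j\,2^{-(\nu-2\kappa)\kappa^{j-1}}\le C\varepsilon .$$

For $|x|>H_J$, a single $0$-good point gives

$$\mathbb E[\log_+(p/q_1)\mid\mathcal H]\le C\log n+C|x|^2/h^2\le C|x|^2/h^2 .$$

This region contributes at most $CH_J^{2-\nu}/h^2\le Cn^{-2}\varepsilon^{-1/2}\le C\varepsilon$. Adding all contributions gives $\mathbb EL_T\le C\varepsilon$. ∎

## Appendix D: Settings Without a Polynomial Gain: Proof of Theorem 4

*Part 1.* Under replace, induction gives $\mathbb E[\hat p_T\mid X]=\mu_1*\varphi_h$ with $h^2=\sum_{t\le T}h_t^2$. This is the convolution identity used by Kazdan et al. Convexity gives $\mathbb E[L_T\mid X]\ge\mathrm{KL}(p\,\|\,\mu_1*\varphi_h)$, and $h$ is a valid selector on the real data. ∎

*Part 2.* For bounded bandwidths, apply Lemma 8 with constant $H$. For nonincreasing bandwidths, Lemma 6 forces $h_1\le1$ on $\Omega\cap\{L_T\le c_1n^{-a}\}$, so Lemma 8 applies with $H=1$. In either case, $\mathbb P(L_T\le c_1n^{-a})\le0.3+o(1)$. Combine this with Lemma 7. ∎

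*Part 3, upper bound.* Since $Q$ has compact support, $\|\nabla^2p(x)\|\le C\langle x\rangle^2p(x)$ and

$$e^{-C\langle x\rangle|y|-C|y|^2}\le\frac{p(x+y)}{p(x)}\le e^{C\langle x\rangle|y|}.$$

Take $h=n^{-1/(d+4)}$ and write $\ell=\log n$. For $|x|\le\ell$, the first two hypotheses of Lemma 9 hold with $K=C\ell^2$.

For such $x$ and $u\le3\ell$, we have $p\ge cp(x)$ on the ball of radius $u/\ell^2$ around $x$. So $\mathbb P(D>u)\le\exp(-cnp(x)(u/\ell^2)^d)$. For larger $u$, the bound (8) still holds. The third hypothesis therefore holds with $K=C\ell^8$.

When $\lambda<1$, this gives $\mathbb ED^2/h^2\le C\ell^4\lambda^{-2/d}\le C\ell^4/\lambda$, because $d\ge2$. In both cases of Lemma 9, we thus have

$$\mathbb E\psi(p,q)\le\ell^C\big(ph^4+(nh^d)^{-1}\big)\qquad\text{for }|x|\le\ell .$$

For $|x|>\ell$ we have $\lambda<1$, and (6)–(8) give $\mathbb E\psi(p,q)\le p*\varphi_h+Cp\langle x\rangle^2/h^2$. The integral of this over $|x|>\ell$ is $O(1/n)$, by Gaussian decay. Integrating over both regions proves the upper bound.

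*Part 3, lower bound.* Let $T\le n^A$ and $\rho=n^{-4/(d+4)}\ell^{-7}$. We show that the high-frequency sampling error of the real data survives the loop. Put

$$k=\lfloor n^{1/(d+4)}\rfloor,\qquad \Xi=\{k+1,\dots,2k\}^d,\qquad m=k^d .$$

Let $\chi_\xi(x)=e^{\mathrm i\xi\cdot x}$ and $\Gamma=\sum_{\xi\in\Xi}\chi_\xi$, and define

$$f(x)=\frac1n\sum_{i}\Gamma(x-X_i)=\sum_{\xi\in\Xi}\overline{\mu_1(\chi_\xi)}\,\chi_\xi(x).$$

For all $\xi$, we have $|p(\chi_\xi)|\le e^{-\sigma^2|\xi|^2/2}$. Hence $|p(f)|$ and $\sup_x|\mathbb E\Gamma(x-X_1)|$ decay faster than every power of $n$. Also $|\Gamma|\le m$ and $\sup_x\mathbb E|\Gamma(x-X_1)|^2\le Cm$.

The following statements hold with probability $1-o(1)$.

1. $\sup|f|\le\ell\sqrt{m/n}$. This follows from Bernstein's inequality on a net of polynomial size, since $f$ is periodic with Lipschitz constant at most $Cmk$.
2. $\mu_1(f)=(1+o(1))\,m/n$. Indeed, $\mu_1(f)-m/n=n^{-2}\sum_{i\ne j}\Gamma(X_i-X_j)$ has second moment $O(m/n^2)$.
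3. $|M_T(f)|+|e_T(f)|=o(m/n)$. This follows from the first statement and Lemma 5 with $N=n$.
4. $|\mu_1(\chi_\xi)|$, $|e_t(\chi_\xi)|$ and $|\eta_t(\chi_\xi)|$ are at most $\ell/\sqrt n$ for all $\xi\in\Xi$ and $t\le T$. This follows from Hoeffding's inequality and a union bound.

We have $\hat p_t(\chi_\xi)=e^{-h_t^2|\xi|^2/2}s_t(\chi_\xi)$. So the fourth statement and (3) give

$$|\mu_{t+1}(\chi_\xi)|\le|\mu_t(\chi_\xi)|+\frac{2\ell}{(t+1)\sqrt n}.$$

Hence $|s_t(\chi_\xi)|\le C\ell^2/\sqrt n$, and

$$|(\hat p_t-s_t)(f)|\le Ck^2\min(h_t^2,1)\,\ell^3\,m/n .$$

On $\Omega\cap\{L_T\le\rho\}$, Lemma 6 bounds the last two terms of (4) by $Ck^2\sqrt\rho\,\ell^3m/n=o(m/n)$. Thus $|\hat p_T(f)-p(f)|\ge m/(2n)$. By (1) and the first statement, $L_T\ge m/(8n\ell^2)>\rho$, a contradiction.

Therefore $\mathbb P(L_T\le\rho)\le0.1+o(1)$, which proves the lower bound. ∎
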